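# The Price of Decentralised Learning in Systems with Many Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field methods promise learning times that do not grow with the number of agents $N$. We determine how far this promise holds when each agent sees only its own states and noisy rewards and shares no randomness with the others. For finite-horizon games with Lipschitz mean field interaction, the optimal number of episodes needed to learn an approximate Nash equilibrium is $\Theta(\sqrt{N/\log N})$. The lower bound holds for every learning rule, already in potential games with one state and two actions. The matching protocol needs no monotonicity, contraction or potential: the agents generate common randomness from the game itself and use it to run any centralised solver. We also show that a class of games can be learned in time independent of $N$ if and only if approximate equilibria can be chosen as a uniformly continuous function of the game. Every other class of uniformly smooth games takes $\Theta(\log N)$ episodes.

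## 1 Introduction

Multi-agent reinforcement learning becomes harder as agents are added. Mean field games (MFGs) offer a way out, since the limiting model does not contain $N$ (Lasry and Lions 2007). Mguni, Jennings and Munoz de Cote (2018) proposed to carry this advantage over to learning. They sought a model-free, fully decentralised procedure, using only local states and realised rewards, whose cost is independent of the population size. Their approach passes through potential games, under a monotonicity assumption.

The finite-time guarantees known to us for such procedures all rest on special structure. Kash, Friedman and Halpern (2009) assume that best-reply dynamics converge. Yardim, Cayci, Geist and He (2023) regularise the game until it is contractive. Yardim and He (2024) and Yardim, Cayci and He (2025) assume monotonicity. Without such structure, one can weaken the solution concept (Yongacoglu, Arslan and Yüksel 2022) or search the joint strategy space, in time exponential in $N$ (Germano and Lugosi 2007). Benjamin and Abate (2023) find experimentally that independent learners struggle in coordination games, and add a communication network.

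This paper finds the optimal dependence on $N$. **Our main result is that decentralised learning in Lipschitz mean field games takes $\Theta(\sqrt{N/\log N})$ episodes.** A potential does not lower this cost, although fictitious play with exact common information converges in potential MFGs (Cardaliaguet and Hadikhanloo 2017). The growth in $N$ comes entirely from the need to agree on an equilibrium, and a shared random seed of length independent of $N$ removes it.

We draw on several ideas from elsewhere. That a continuous system cannot make a discrete decision in bounded time is Buridan's principle (Lamport 2012). Related obstructions occur in consensus (Fischer, Lynch and Paterson 1985) and in replicable learning (Chase, Moran and Yehudayoff 2023). In our setting the direct continuity argument gives only $\Omega(\log N)$, and the polynomial bound needs a new construction. Our protocol uses signalling through rewards, as in multi-player bandits (Boursier and Perchet 2019). It also uses bias amplification (Doerr et al. 2011; Feinerman, Haeupler and Korman 2014) and randomly shifted rounding (Saks and Zhou 1999; Impagliazzo et al. 2022). The additional difficulty here is that the communication channel is unknown, may be locally constant, and may not exist.

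After formulating the problem, we state the lower bound (Theorem 1), the matching protocol (Theorem 2) and the characterisation of $N$-independent learning (Theorem 3). We then give three examples. Proofs are in the Supplementary Material.

## 2 Background

### Problem formulation: $N$-Player Stochastic Games

Fix finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$ and a number $L\ge1$. An episode starts from independent states $s^i_1\sim\mu_0$. At step $h$ each agent $i$ chooses an action $a^i_h$. Let $m^N_h$ be the empirical distribution of the pairs $(s^i_h,a^i_h)$. Then, independently across agents,
$$(r^i_h,s^i_{h+1})\sim K_h(\cdot\mid s^i_h,a^i_h,m^N_h),\qquad r^i_h\in\{0,1\}.$$
A reward in $[0,1]$ can be brought to this form by tossing a coin with that bias.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, and every game is **Lipschitz**:
$$\|K_h(\cdot\mid s,a,m)-K_h(\cdot\mid s,a,m')\|\le L\|m-m'\|.$$
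A game is **smooth** if, in addition, every entry of $K_h$ is $C^2$ in $m$ with Hessian of norm at most $L$.

An agent's *record* is $\omega=(s_h,a_h,r_h)_{h\le H}$, and its payoff is $R(\omega)=H^{-1}\sum_h r_h$. There are $D=(2|\mathcal S||\mathcal A|)^H$ records. A pure policy chooses each action from the agent's own record so far. We identify it with the indicator vector of the records consistent with it. The policy space $\Pi\subset[0,1]^D$ is the convex hull of these vectors, and an agent plays $\pi\in\Pi$ by drawing a pure policy with mean $\pi$. The policy that acts uniformly at random is $\pi_0\equiv|\mathcal A|^{-H}$.

Given a profile $(\pi^1,\dots,\pi^N)$, the *exploitability* $\mathcal E^i$ is the largest expected gain that agent $i$ can obtain by deviating alone. The deviation may use the current states and past records of all agents. A bar always denotes an average over agents, as in $\bar\pi$ and $\bar{\mathcal E}$.

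### Decentralised Learning

**Definition 1.** A *protocol* of length $T$ gives each agent a rule for playing $T$ episodes and then outputting a policy $\pi^i$. The rule sees only that agent's records and private randomness, which is independent across agents. It may depend on $i$, on $N$ and on a known class $\mathcal G$ containing the game.

We write $T_N(\mathcal G,\varepsilon,\delta)$ for the least length of a protocol that achieves $\mathbb P(\bar{\mathcal E}\le\varepsilon)\ge1-\delta$ in every game of $\mathcal G$. Here $\varepsilon,\delta\in(0,1)$.

## 3 The Game with Infinitely Many Agents

A population playing $\pi$ generates a flow $(m^\pi_h)_{h\le H}$ and a vector $G(\pi)\in[0,1]^D$. They are defined recursively by
$$G(\pi)(\omega)=\mu_0(s_1)\prod_{h\le H}K_h(r_h,s_{h+1}\mid s_h,a_h,m^\pi_h),$$
with $s_{H+1}$ summed out, where $m_h^\pi$ is the $(s_h,a_h)$-marginal of $\pi(\omega)G(\pi)(\omega)$.

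An individual playing $\pi'$ against this flow has record law $\pi'(\omega)G(\pi)(\omega)$. Put
$$J(\pi',g)=\sum_\omega\pi'(\omega)R(\omega)g(\omega),\qquad \operatorname{gap}(\pi)=\max_{\pi'\in\Pi}J(\pi'-\pi,G(\pi)).$$
Mean field equilibria are the zeros of the gap, and they exist by Kakutani's theorem. We identify a game with its map $G$ and use the distance
$$d(G,G')=\sup_{\pi}\|G(\pi)-G'(\pi)\|.$$

**Definition 2.** A *$(Q,\tau)$-solver* for $\mathcal G$, where $0<\tau\le1$, is a deterministic algorithm making $Q$ adaptive queries $\pi\in\Pi$. Each query is answered by an arbitrary vector within $\tau$ of $G(\pi)$. For every game in $\mathcal G$, the solver must return $\pi^*$ with $\operatorname{gap}(\pi^*)\le\varepsilon/2$.

A solver models a centralised learner that controls the whole population. Every class has one with $\tau=\varepsilon/8$. Indeed, the gap is uniformly Lipschitz (Lemma 1), so some fixed finite net of $\Pi$ always contains a point of gap at most $\varepsilon/4$. Query this net and return the point of least estimated gap.

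## 4 Theoretical Contribution

### Potential Games Need Almost $\sqrt N$ Episodes

A *coordination game* has one state, $H=1$ and $\mathcal A=\{0,1\}$. Action $0$ pays with probability $\frac12$. Action $1$ pays with probability $\frac12+\varphi(p)$, where $p$ is the fraction of agents choosing it. The function $\varphi:[0,1]\to[-\frac38,\frac38]$ is nondecreasing and $\frac14$-Lipschitz. This is an exact potential game: when $n$ agents choose action $1$, the potential is $\sum_{k=1}^n\varphi(k/N)$.

**Theorem 1.** *Let $N\ge10^7$ and $T\le\frac1{32}\sqrt{N/\log N}$. For every protocol of length $T$ there is a coordination game in which $\bar{\mathcal E}>1/200$ with probability at least $1-1/N$.*

The proof makes $\varphi$ constant near every population state that the protocol will visit, so that random fluctuations cannot be amplified. This alone is not enough, because the population could then settle at the unstable mixed equilibrium. We therefore flatten two games in the same way, and use Brouwer's theorem to force a failure in one of them.

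### Learning in Every Large Population Game

We first show that a short shared seed is all that the agents lack.

**Proposition 1.** *Suppose that $\mathcal G$ has a $(Q,\tau)$-solver and that the agents share $Q\lceil\log_2(4QD/\delta)\rceil$ fair bits. There is a constant $C$ such that, for $N\ge C$ and $\beta\in(0,\frac12]$, the following can be achieved in $C\log(1/\beta)$ episodes. With probability at least $1-\delta/2$, all but at most $\beta N$ agents output the same policy $\pi^*$, and $\operatorname{gap}(\pi^*)\le\varepsilon/2$.*

For a small constant $\beta$ and large $N$, this gives $\bar{\mathcal E}\le\varepsilon$ in time independent of $N$. The next theorem dispenses with the seed.

**Theorem 2.** *Suppose that $\mathcal G$ has a $(Q,\tau)$-solver.*

*(a) There is a constant $C$, polynomial in $D$, $(2+L)^H$, $Q$, $1/\tau$, $1/\varepsilon$ and $1/\delta$, with the following property. For $N\ge C$, a protocol of length at most $C\sqrt{N/\log N}$ achieves $\max_i\mathcal E^i\le\varepsilon$ with probability at least $1-\delta$ in every game of $\mathcal G$. All agents use the same rule.*

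*(b) If the games in $\mathcal G$ are smooth, the same guarantee holds for all large $N$ with length $O(\log N)$.*

The protocol starts by computing a regularised best response to uniform play. If adopting it barely changes the environment, it is already an approximate equilibrium. Otherwise the agents have found a collective move that each of them can detect, and they use it to toss common coins.

**Corollary 1.** *Let $\mathcal G$ be the class of all Lipschitz games with given $\mathcal S,\mathcal A,H,L$, where $|\mathcal A|\ge2$. For fixed $\varepsilon\le1/(200H)$ and $\delta\in(0,1)$,*
$$T_N(\mathcal G,\varepsilon,\delta)=\Theta\big(\sqrt{N/\log N}\big).$$

The upper bound is Theorem 2(a) with the net solver. For the lower bound, embed a coordination game in the first step. Keep the state fixed, treat additional actions as action $0$, and pay nothing afterwards. This divides exploitability by $H$.

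### When the Population Size Does Not Matter

**Definition 3.** A class $\mathcal G$ is *stable* if for every $\varepsilon>0$ there is a uniformly continuous map $\Sigma:(\mathcal G,d)\to\Pi$ such that $\Sigma(G)$ has gap at most $\varepsilon$ in $G$.

**Theorem 3.** *If $\mathcal G$ is stable, then $T_N(\mathcal G,\varepsilon,\delta)=O(1)$ as $N\to\infty$ for all $\varepsilon,\delta$. Otherwise $T_N(\mathcal G,\varepsilon,\delta)=\Omega(\log N)$ for all sufficiently small $\varepsilon$ and all $\delta$.*

Together with Theorem 2(b), this classifies all classes of smooth games: at small fixed accuracy, their learning time is either $O(1)$ or $\Theta(\log N)$.

## 5 Examples

**Example 1: Unique equilibrium flows.** Suppose that $\mathcal G$ is compact and each of its games has a single equilibrium flow, as under strict Lasry–Lions monotonicity. Given the flow, optimality and consistency are linear conditions on $\pi$, so the equilibrium policies form a convex set.

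Cellina's theorem (1969) states that an upper semicontinuous correspondence on a compact metric space, with nonempty compact convex values in $\Pi$, admits continuous maps into $\Pi$ whose graphs lie in any prescribed neighbourhood of its graph. The gap is jointly continuous in the game and the policy, so $\mathcal G$ is stable. Thus uniqueness suffices for the scaling sought by Mguni et al., whereas a potential does not.

**Example 2: Affine coordination.** Let $\varphi_\theta(p)=(p-\frac12+\theta)/4$ for $\theta\in[-1,1]$. Suppose that playing action $1$ with probability $x(\theta)$ always has gap below $1/64$, with $x$ continuous. Then $x(-1)<\frac14$, and $x(\theta)\ne\frac14$ for $\theta\le0$. Hence $x(0)<\frac14$. By symmetry $x(0)>\frac34$, a contradiction. This class therefore takes $\Theta(\log N)$ episodes.

**Example 3: Potential games.** Suppose that, on mixtures of Markov policies, $J(\pi'-\pi,G(\pi))$ is the derivative of a function $\Phi$ at $\pi$ in the direction $\pi'-\pi$. Run the Frank–Wolfe method on these mixtures (cf. Geist et al. 2022). Take $\tau=\varepsilon/8$ and step size $\varepsilon/(4\ell)$, with $\ell$ as defined in the Supplementary Material. Stop when the estimated gap is at most $3\varepsilon/8$.

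Every step increases $\Phi$ by at least $\varepsilon^2/(32\ell)$, and $\Phi$ varies by at most $1$. Hence $Q\le1+32\ell/\varepsilon^2$. For a fixed horizon, the constant in Theorem 2(a) is then polynomial in $|\mathcal S|$, $|\mathcal A|$, $L$, $1/\varepsilon$ and $1/\delta$.

## 6 Conclusion

Fully decentralised agents can learn an approximate equilibrium of every finite-horizon Lipschitz mean field game with finitely many states and actions. The cost is constant for stable classes, logarithmic for all other smooth classes, and $\Theta(\sqrt{N/\log N})$ for the class of all games.

These are worst-case rates in $N$. The hard game depends on the protocol and on $N$, its rewards are noisy, and the lower bound concerns the policies held at a prescribed time. Our protocols use synchronised episodes and knowledge of $N$, and they assume that agents follow the rule while learning. Their constants are large, and the optimal dependence on the other parameters remains open.

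## Supplementary Material

### Assumptions and Conventions

Only the Lipschitz assumption is used unless smoothness is mentioned. Put
$$\Lambda=(|\mathcal S||\mathcal A|+1)(2+L)^H,\qquad \ell=D^2\Lambda.$$
The letter $C$ and the notation $O(\cdot)$ stand for constants independent of $N$ and of the game, which may change from line to line. Except in the statements about smooth games and in the proof of Theorem 3, they are polynomially bounded as in Theorem 2(a). We write $\operatorname{avg}$ for an average over agents and $\operatorname{clip}_I$ for projection onto an interval $I$.

### Technical Proofs

#### Proof of Theorem 1

Put $w=\sqrt{\log N/N}$, so that $4Tw\le\frac18$. Identify a policy with its probability $x$ of playing action $1$. Then
$$\operatorname{gap}(x)=(1-x)\varphi(x)_++x\,\varphi(x)_-,$$
and this function is $1$-Lipschitz.

*An ideal process.* Given $\varphi$, let each agent run its rule alone against an independent two-armed Bernoulli bandit. In episode $t$ the arms have means $\frac12$ and $\frac12+\varphi(p_t)$. Here $p_t=p_t(\varphi)$ is the average, over agents, of the probability of choosing action $1$ in that episode. Let $o(\varphi)$ be the expected average output.

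There are finitely many histories, so $p_t$ is a polynomial in $\varphi(p_1),\dots,\varphi(p_{t-1})$. In particular the definition is not circular. Likewise $o$ is a polynomial in $\varphi(p_1),\dots,\varphi(p_T)$. Thus $p=(p_1,\dots,p_T)$ and $o$ are continuous in $\varphi$ for the uniform norm.

*Two games with the same flattening.* For $z=(z^-,z^+)\in[0,1]^T\times[0,1]^T$, let $F_z(x)$ be the Lebesgue measure of
$$[0,x]\setminus\bigcup_{k=1}^{2T}[z_k-w,z_k+w].$$
The function $F_z$ is nondecreasing, $1$-Lipschitz and constant within distance $w$ of each coordinate of $z$. It depends continuously on $z$ and satisfies $x-\frac18\le F_z(x)\le x$. For $\lambda\in[0,1]$, define two coordination games by
$$\varphi^\pm(x)=\tfrac14\big(F_z(x)-\tfrac12\pm\lambda\big).$$
Write $o^\pm=o(\varphi^\pm)$ and $u=\max\{o^--\frac14,\ \frac34-o^+\}$. The map
$$(\lambda,z^-,z^+)\longmapsto\big(\operatorname{clip}_{[0,1]}(\lambda+u),\ p(\varphi^-),\ p(\varphi^+)\big)$$
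is a continuous self-map of a cube. By Brouwer's theorem it has a fixed point, which we now fix.

If $\lambda=0$, the two games coincide. Then $o^-=o^+$ and $u\ge\frac14$, which is impossible at a fixed point. So either $u=0$, or $\lambda=1$ and $u\ge0$. One of the following cases therefore holds.

- $o^-=\frac14$. Then $\varphi^-(o^-)\le-\frac1{16}$.
- $o^+=\frac34$. Then $\varphi^+(o^+)\ge\frac1{32}$.
- $\lambda=1$ and $o^-\ge\frac14$. Then $\varphi^-(o^-)\le-\frac18$.
- $\lambda=1$ and $o^+\le\frac34$. Then $\varphi^+(o^+)\ge\frac18$.

In each case one of the two games, which we call $\varphi$, satisfies $\operatorname{gap}(o(\varphi))\ge1/128$. Moreover, $\varphi$ is constant within distance $w$ of each $p_t(\varphi)$.

*The real process equals the ideal one.* Run both processes with the same private randomness, and generate their rewards from the same independent uniform variables. The ideal agents are independent. By Hoeffding's inequality, outside an event of probability
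$$2(T+1)e^{-2Nw^2}\le1/N,$$
their empirical fraction is within $w$ of $p_t$ in every episode, and their average output is within $w$ of $o$.

Suppose that these bounds hold and that the two processes agree before episode $t$. They then choose the same actions in episode $t$. Since $\varphi$ is constant near $p_t$, they also receive the same rewards. By induction they agree throughout, so the real outputs $x^i$ satisfy $|\bar x-o|\le w$.

Under the output profile, agent $i$'s advantage from action $1$ is $A^i=\mathbb E\varphi\big((1+\sum_{j\ne i}a^j)/N\big)$. This is within $N^{-1/2}$ of $\varphi(\bar x)$. Since $\mathcal E^i=(1-x^i)A^i_++x^iA^i_-$, we obtain
$$\bar{\mathcal E}\ge\operatorname{gap}(\bar x)-N^{-1/2}\ge\tfrac1{128}-w-N^{-1/2}>\tfrac1{200}.\qquad\blacksquare$$

#### Mean field estimates

The next lemma is a standard propagation of chaos argument, in the form that we need.

**Lemma 1.**

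*(a) Let the agents independently play $\pi^1,\dots,\pi^N$. They can be coupled with independent ideal agents who use the same private randomness and face the flow $m^{\bar\pi}$. Each record differs from its ideal version with probability at most $\Lambda/\sqrt N$. The fraction of differing records has $L^4$ norm at most $\Lambda/\sqrt N$.*

*(b) Let the agents play $n$ independent episodes with policies fixed in advance. If $F^i\in[-1,1]$ is a function of agent $i$'s private randomness and records, then $\|\bar F-\mathbb E\bar F\|_{L^4}\le Cn/\sqrt N$.*

*(c) We have $\big|\mathcal E^i-\max_{\pi'}J(\pi'-\pi^i,G(\bar\pi))\big|\le C/\sqrt N$. In particular, $|\bar{\mathcal E}-\operatorname{gap}(\bar\pi)|\le C/\sqrt N$.*

*(d) The map $G$ is $D\Lambda$-Lipschitz. Along segments of $\Pi$ parametrised by $[0,1]$, it is therefore $\ell$-Lipschitz. In smooth games its second derivative along such segments is uniformly bounded.*

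*Proof.* (a) Use the same initial states. While an agent agrees with its ideal version, couple their next draws maximally, independently across agents.

Let $\beta_h$ be the fraction of agents that have differed by the time $a_h$ is chosen, and let $\beta_{H+1}$ be the final fraction. Let $\alpha_h$ be the total variation distance between the ideal empirical measure and its mean $m_h^{\bar\pi}$. The distance between $m^N_h$ and $m_h^{\bar\pi}$ is at most $\alpha_h+\beta_h$. Thus each agent newly differs at step $h$ with conditional probability at most $L(\alpha_h+\beta_h)$.

An average of $N$ independent centred variables, each with range of length one, has $L^4$ norm at most $N^{-1/2}$. Hence $\|\alpha_h\|_{L^4}\le|\mathcal S||\mathcal A|/\sqrt N$. The numbers $b_h=\sqrt N\|\beta_h\|_{L^4}+|\mathcal S||\mathcal A|$ therefore satisfy
$$b_{h+1}\le(1+L)b_h+1\le(2+L)b_h.$$
It follows that $b_{H+1}\le\Lambda$ and $L\sum_{h\le H}b_h\le\Lambda$, which proves (a).

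(b) Apply (a) in each episode. Replacing records by ideal ones changes $\bar F$ by at most $2n\Lambda/\sqrt N$ in $L^4$, and the ideal summands are independent.

(c) By (a), the payoff of any policy $\pi'\in\Pi$ used by agent $i$ is $J(\pi',G(\bar\pi))+O(N^{-1/2})$. Here we also use (d), since changing one policy moves $\bar\pi$ by at most $D/N$.

For a general deviation, count the deviator as differing from the start. The recursion in (a) still gives $\mathbb E\|m_h^N-m_h^{\bar\pi}\|\le C/\sqrt N$. Let $V_h$ be the optimal value functions of the Markov decision process with flow $m^{\bar\pi}$. The Bellman inequality gives
$$\mathbb E\big[r^i_h/H+V_{h+1}(s^i_{h+1})-V_h(s^i_h)\big]\le C/\sqrt N.$$
Summing over $h$ bounds the deviator's payoff by $\max_{\pi'}J(\pi',G(\bar\pi))+C/\sqrt N$.

(d) Let $d_h$ be the total variation distance between $m_h^\pi$ and $m_h^{\pi'}$. Changing first the policy and then the flow gives $d_h\le\|\pi-\pi'\|+L\sum_{k<h}d_k$. Each coordinate of $G$ therefore changes by at most $L\sum_hd_h\le(1+L)^H\|\pi-\pi'\|$. The smooth statement follows from the chain rule, applied to the finite recursion defining $G$. $\blacksquare$

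*Probes.* Fix a small $\eta>0$. In a *probe*, agent $i$ has a target $y^i\in\Pi$ and an intensity $q^i\in[0,1-\eta]$. It plays $y^i$ with probability $q^i$. Otherwise it explores by playing $\pi_0$. Its reading is
$$\widehat G^i=\frac{|\mathcal A|^H}{1-q^i}\,\mathbf 1\{i\text{ explores}\}\,\mathbf e_{\omega^i},$$
where $\mathbf e_\omega$ is a coordinate vector. The average policy is $\bar\pi=\pi_0+\operatorname{avg}q^i(y^i-\pi_0)$. We always choose $\eta\ge1/C$. Probes then have the following properties.

- **(P1)** $\|\widehat G^i\|\le D/\eta$ and $\|\mathbb E\widehat G^i-G(\bar\pi)\|\le C/\sqrt N$. This follows from Lemma 1(a), since the ideal reading has mean $G(\bar\pi)$.
- **(P2)** $\mathbb E\widehat G^i$ is exactly affine in each intensity separately. Indeed, it is $|\mathcal A|^H$ times the law of $\omega^i$ given that $i$ explores.
- **(P3)** For $\beta\le\frac12$, the average reading over $n$ independent probes is within $C\sqrt{\log(1/\beta)/n}$ of its mean with probability at least $1-\beta$. This is Hoeffding's inequality.

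#### Proof of Proposition 1

Let $P=2^{\lceil\log_2(4QD/\delta)\rceil}$ and $a=\tau/D$. The seed supplies independent uniform numbers $k_1,\dots,k_Q\in\{0,\dots,P-1\}$.

Define a *reference run* of the solver as follows. Answer its $t$-th query $\pi_t$ by rounding each coordinate of $G(\pi_t)$ down to the grid $a(\mathbb Z+k_t/P)$. These answers are admissible, so the run returns a policy $\pi^*$ of gap at most $\varepsilon/2$.

The query $\pi_t$ is independent of $k_t$. Each coordinate of $G(\pi_t)$ is within $a/(3P)$ of the grid for at most one value of $k_t$. With probability at least $1-QD/P\ge1-\delta/4$, this never happens. Fix such a seed.

Each agent runs its own copy of the solver. It answers a query by making $n$ probes, with that query as target and intensity $1-\eta$, and rounding the average reading. Take $\eta=a/(24P\ell)$. We may assume $\beta\le\eta$.

While at most $\beta N$ agents have left the reference run, we have
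$$\|G(\bar\pi)-G(\pi_t)\|\le\ell(\beta+\eta)\le a/(12P).$$
Take $N\ge C$ and $n=\lceil C\log(1/\beta)\rceil$. By (P1) and (P3), each remaining agent leaves the reference run at this query with probability at most $\beta\delta/(4Q^2)$. By Markov's inequality, more than $\beta N/Q$ agents leave with probability at most $\delta/(4Q)$. A union bound over the queries completes the proof. $\blacksquare$

#### Proof of Theorem 2

**Step 1: An equilibrium or a channel.** Set $\eta=\varepsilon/(24\ell)$ and define
$$\mathsf y(g)=\arg\max_{\pi\in\Pi}\Big\{J(\pi,g)-\frac{\varepsilon}{8D}\|\pi\|_2^2\Big\}.$$
This is an $\varepsilon/8$-best response to $g$. It is $C$-Lipschitz, being the Euclidean projection onto $\Pi$ of a linear function of $g$. Put
$$y=\mathsf y(G(\pi_0)),\qquad G_x=G(\pi_0+x(y-\pi_0)),\qquad v=G_{1-2\eta}-G_\eta,\qquad\sigma=\|v\|.$$
Then $\sigma\le D$ and
$$\operatorname{gap}(y)\le\varepsilon/8+\|G_1-G_0\|\le\varepsilon/4+\sigma.\tag{1}$$

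Each agent first makes $n_0\le N$ probes at intensity $0$. It applies $\mathsf y$ to its average reading and obtains a target $y^i$. It then makes $n_0$ probes with this target at each of the intensities $\eta$ and $1-2\eta$. The difference of the two averages is its estimate $v^i$ of $v$. By (P1) and (P3), with probability at least $1-1/N$,
$$\|y^i-y\|\le\zeta\ \text{ and }\ \|v^i-v\|\le\zeta\ \text{ for all }i,\qquad\text{where }\zeta=C\sqrt{\log N/n_0}.\tag{2}$$
From now on we condition on an outcome of Step 1 that satisfies (2). The number $n_0$ is chosen in Step 5 or Step 6, and makes $\zeta$ as small as required.

**Step 2: Reduction to a common coin.** Steps 3–6 prove the following claim.

> *Suppose that $\sigma\ge\varepsilon/16$, and let $\delta'\ge1/C$ be given. There is a subroutine, and an exactly fair random sign associated with its run, such that every agent outputs this sign with probability at least $1-\delta'$. The length of the subroutine and $n_0$ are at most $C\sqrt{N/\log N}$. For smooth games they are $O(\log N)$.*

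Assume the claim. Whatever their estimates, the agents repeat the subroutine to obtain the seed of Proposition 1 and $\lceil\log_2(8/\delta)\rceil$ further bits. Choose $\delta'$ so that the failure probabilities sum to at most $\delta/8$. The further bits select a threshold $\theta$ from an equally spaced grid in $[\varepsilon/8,\varepsilon/4]$. We require $\zeta$ to be less than half the spacing.

The agents then run Proposition 1 with $\beta=1/(2N)$. Finally, agent $i$ outputs $y^i$ if $\|v^i\|\le\theta$. Otherwise it outputs the result of its solver.

If $\sigma<\varepsilon/16$, every agent outputs $y^i$, even if the agents hold different bits. By (1), $\operatorname{gap}(y)\le\varepsilon/2$.

If $\sigma\ge\varepsilon/16$, the signs associated with successive runs are independent and fair. Except with probability $\delta/8+\delta/8+\delta/2$, three things happen: all agents recover these signs, $|\theta-\sigma|>\zeta$, and all solvers return the same $\pi^*$ of gap at most $\varepsilon/2$. All agents then take the same branch. If they output the $y^i$, then $\sigma\le\varepsilon/4$, and (1) again gives $\operatorname{gap}(y)\le\varepsilon/2$.

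In each case all outputs lie within $\zeta$ of a single policy of gap at most $\varepsilon/2$. Lemma 1(c,d) gives
$$\max_i\mathcal E^i\le\varepsilon/2+C\zeta+C/\sqrt N\le\varepsilon.$$
The total failure probability is at most $3\delta/4+1/N\le\delta$.

**Step 3: Linearising the channel.** All probes in the subroutine use the targets $y^i$. Let $f^i$ be the coordinatewise sign of $v^i$. Define the scalar reading $Y^i$ and the function $\phi^i$ by
$$Y^i=\langle f^i,\widehat G^i\rangle,\qquad\phi^i(x)=\big\langle f^i,G(\pi_0+x(\bar y-\pi_0))\big\rangle.$$
By (2), $\phi^i(1-2\eta)-\phi^i(\eta)=\sigma+O(\zeta)$. For small $\zeta$ it follows that
$$\kappa^i:=\frac{\phi^i(1-2\eta)-\phi^i(\eta)}{1-3\eta}\in\Big[\frac{3\sigma}4,\frac{3\sigma}2\Big].$$

The function $\phi^i$ may be flat or decreasing in places, so we average over the grid $x_j=\eta+j(1-3\eta)/M$. For $|u|\le\eta$,
$$\frac1M\sum_{j=0}^{M-1}\big[\phi^i(x_j+u)-\phi^i(x_j)\big]=\kappa^iu+O(u^2+1/M).\tag{3}$$
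Indeed, the left side is a Riemann sum for
$$\frac1{1-3\eta}\int_\eta^{1-2\eta}[\phi^i(x+u)-\phi^i(x)]\,dx=\frac1{1-3\eta}\int_0^u[\phi^i(1-2\eta+x)-\phi^i(\eta+x)]\,dx.$$
In smooth games the first integrand is $O(|u|)$-Lipschitz, so $1/M$ in (3) improves to $|u|/M$.

Now suppose that each agent holds a number $t^i\in[-\eta,\eta]$. In a *broadcast*, for each $j<M$, the agents probe once at intensities $x_j+t^i$ and once at intensities $x_j-t^i$. Agent $i$ records
$$z^i=\frac1{2M}\sum_{j<M}\big(Y^i_{j,+}-Y^i_{j,-}\big).$$
The error caused by the agents' different targets is measured by
$$e=\big\|\operatorname{avg}t^i(y^i-\bar y)\big\|.$$

**Lemma 2.** *Conditionally on the numbers $t^i$,*
$$\mathbb Ez^i=\kappa^i\bar t+O\big(\bar t^{\,2}+e+N^{-1/2}+1/M\big),\tag{4}$$
*with $|\bar t|/M$ in place of $1/M$ in smooth games. Moreover,*
$$|\mathbb EY^i_{j,+}-\mathbb EY^i_{j,-}|\le C(|\bar t|+e+N^{-1/2}),\qquad\operatorname{Var}\bar z\le C/N.$$
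*With probability at least $1-1/N$, we have $\max_i|z^i-\mathbb Ez^i|\le C\sqrt{\log N/M}$.*

*Proof.* The average policy in episode $(j,\pm)$ is
$$\pi_0+(x_j\pm\bar t)(\bar y-\pi_0)\pm\operatorname{avg}t^i(y^i-\bar y).$$
By (P1), $\mathbb EY^i_{j,\pm}=\phi^i(x_j\pm\bar t)+O(e+N^{-1/2})$. Together with (3), this gives both statements about means. The variance bound follows from Lemma 1(b), applied to each episode. The last bound follows from (P3) and a union bound. $\blacksquare$

**Step 4: Creating a random signal.** In a Lipschitz game, a broadcast is only guaranteed to transmit averages well above $1/M$. For $M$ of order $\sqrt{N/\log N}$, typical fluctuations of the population are below this level. We will collect the effect of the rare larger ones.

Let $M\le N$ be a multiple of $B$, and split $\{0,\dots,M-1\}$ into $B$ equal blocks. For each block $g$, every agent draws a fresh fair sign $\xi^i$ and keeps it throughout the block. It probes at intensity $x_j+\eta\xi^i$ for each $j\in g$. Let $U^i_g$ be its average scalar reading. The agents repeat the block with fresh signs to obtain $V^i_g$, and set
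$$z^i=\frac1B\sum_g(U^i_g-V^i_g).$$

Let $\psi(x)$ be the exact value of $\mathbb E\bar Y$ when all $N$ agents probe at intensity $x$. By (P1), $\psi=\bar\phi+O(N^{-1/2})$.

**Lemma 3.** *The law of $\bar z$ is symmetric about zero, and the following hold.*

*(a) For fixed $c^i\in[-1,1]$, we have $\mathbb E(\operatorname{avg}c^iz^i)^2\le C/(BN)$.*

*(b) With probability at least $1-1/N$, we have $\max_i|z^i|\le C\sqrt{\log N/M}$.*

*(c) Let $u\in(0,\eta]$, $\chi=\exp(Nu^2/\eta^2)$ and $\Delta=M^{-1}\sum_{j<M}[\psi(x_j+u)-\psi(x_j)]$. If $\Delta>0$, then for every $a>0$,*
$$\mathbb P(|\bar z|\le a)\le\frac{a\sqrt{B\chi}}{\Delta}+\frac{C\chi^{3/2}}{\sqrt B\,(\Delta\sqrt N)^3}.\tag{5}$$

*Proof.* The blocks are independent, and the two runs of each block are independent and identically distributed. This gives symmetry.

Apply Lemma 1(b) to a single episode, counting the signs as private randomness. Minkowski's inequality over the block then gives
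$$\big\|\operatorname{avg}c^i(U^i_g-V^i_g)\big\|_{L^4}\le C/\sqrt N.\tag{6}$$
These variables are centred and independent across blocks, which proves (a).

For (b), Hoeffding's inequality shows that, with probability at least $1-1/(2N)$, all $2B$ runs satisfy
$$\|\operatorname{avg}\xi^i(y^i-\pi_0)\|\le C\sqrt{\log N/N}.$$
Condition on such signs. The episodes are then independent, and each reading at $x_j$ has mean $\phi^i(x_j)+O(\sqrt{\log N/N})$. The terms $\phi^i(x_j)$ cancel in $z^i$. Now apply (P3) and a union bound.

For (c) we use the variance inequality of Chapman and Robbins (1951). In block $g$, tilt the law of the signs by the density
$$W=\prod_i(1+u\xi^i/\eta),\qquad\mathbb EW^2=(1+u^2/\eta^2)^N\le\chi.$$
Under the tilted law, the intensities in episode $j$ are independent with mean $x_j+u$. By (P2), the expected average reading is exactly $\psi(x_j+u)$. Without the tilt it is exactly $\psi(x_j)$.

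Let $\Delta_g$ be the average of $\psi(x_j+u)-\psi(x_j)$ over $j\in g$. We have shown that $\operatorname{Cov}(W,\bar U_g)=\Delta_g$, so $\operatorname{Var}\bar U_g\ge\Delta_g^2/\chi$. The sum $B\bar z=\sum_g(\bar U_g-\bar V_g)$ therefore has variance
$$s^2\ge\sum_g\Delta_g^2/\chi\ge B\Delta^2/\chi.$$
By (6), the third absolute moments of its summands total at most $CBN^{-3/2}$. The Berry–Esseen theorem for independent summands gives
$$\mathbb P(|\bar z|\le a)\le aB/s+CBN^{-3/2}/s^3,$$
which implies (5). $\blacksquare$

The fair sign in the claim is $\operatorname{sign}\bar z$, with a tie broken by an independent fair coin. It remains to make this sign known to every agent.

**Step 5: The common coin in Lipschitz games.** Take $B=\lceil N^{0.04}\rceil$. Let $M$ be the least multiple of $B$ with
$$M\ge\frac{10}\eta\sqrt{N/\log N},$$
and put $n_0=M$. For $N\ge C$, both $\zeta$ and all the bounds $C\sqrt{\log N/M}$ above are at most $\frac12N^{-0.24}$.

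Run Step 4, and apply Lemma 3(c) with $u=(1-3\eta)/M$, the grid spacing. Then $\chi\le N^{0.01}$. The sum defining $\Delta$ telescopes:
$$\Delta=\frac{\psi(1-2\eta)-\psi(\eta)}M\ge\frac\sigma{2M}\ge\frac1{C\sqrt N}.$$
Use (5) with $a=N^{-0.53}$, together with parts (a) and (b) of Lemma 3. Except with probability $CN^{-0.005}$,
$$N^{-0.53}\le|\bar z|\le N^{-0.5},\qquad\|\operatorname{avg}z^i(y^i-\bar y)\|\le\zeta N^{-0.5},\qquad\max_i|z^i|\le N^{-0.24}.$$

The agents now do the following twice. Each sets $t^i=\operatorname{clip}_{[-\eta,\eta]}(N^{0.23}z^i)$, takes part in a broadcast, and replaces $z^i$ by the result.

*First broadcast.* No clipping occurs, since $N^{-0.01}\le\eta$. Thus $\bar t$ has the required sign, and
$$N^{-0.30}\le|\bar t|\le N^{-0.27},\qquad e\le N^{-0.51}.$$
By (4), $\mathbb Ez^i/\bar t\in[\sigma/2,2\sigma]$ for every $i$. By Lemma 2 and Chebyshev's inequality, except with probability $CN^{-0.4}$,
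$$\bar z/\bar t\in[\sigma/4,3\sigma],\qquad\max_i|z^i|\le N^{-0.24}.$$

*Second broadcast.* Again no clipping occurs, and the new $\bar t$ has the required sign. Now
$$N^{-0.07}/C\le|\bar t|\le CN^{-0.04},\qquad e\le2\eta\zeta\le N^{-0.24}.$$
By Lemma 2, with probability at least $1-1/N$, every agent obtains
$$z^i=\kappa^i\bar t+O(\bar t^{\,2}+N^{-0.24}).$$
For $N\ge C$ this has the sign of $\bar t$, and the agent outputs that sign.

The subroutine uses $6M$ episodes and fails with probability at most $CN^{-0.005}\le\delta'$. Every requirement on $N$ holds above a polynomial threshold. This proves part (a).

**Step 6: The common coin in smooth games.** We choose constants $\rho,\Gamma,M_1,C_1,C_3,B,c_1,\zeta$ in this order, and then take $N$ large. In this step $C$ does not depend on these choices.

Call $(t^i)$ *active* if
$$\max_i|t^i|\le\rho,\qquad e\le\rho|\bar t|,\qquad|\bar t|\ge C_1/\sqrt N.$$
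Choose $\rho\le\eta$ small. By Lemma 2, whenever $M,C_1\ge1/\rho$, a broadcast of an active vector satisfies
$$\mathbb Ez^i/\bar t\in[\sigma/2,2\sigma],\qquad|\mathbb EY^i_{j,+}-\mathbb EY^i_{j,-}|\le C|\bar t|.\tag{7}$$

*Doubling in constant time.* Put $\Gamma=256/(\rho\varepsilon)$. A *round* is a broadcast with $M=M_1$, followed by the update
$$t^i_{\rm new}=\rho\tanh(\Gamma z^i).$$
During a round, each reading is first rounded at random to $\pm D/\eta$, preserving its mean. Suppose that $(t^i)$ is active with $\bar t>0$; the case $\bar t<0$ is symmetric. We claim that
$$\big|\mathbb E\tanh(\Gamma z^i)-\tanh(\Gamma\,\mathbb Ez^i)\big|\le C\Gamma^2\bar t/\sqrt{M_1}.\tag{8}$$

To prove this, fix $i$ and put $d_j=\mathbb EY^i_{j,+}-\mathbb EY^i_{j,-}$. The readings of agent $i$ are independent and two-valued. For $w\in[0,1]$, give $Y^i_{j,+}$ the mean $\mathbb EY^i_{j,-}+wd_j$, and call the resulting statistic $Z_w$. Then $Z_0$ is symmetric and $Z_1$ has the law of $z^i$. Differentiating the product law and using the mean value theorem gives
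$$\frac{d}{dw}\mathbb E\tanh(\Gamma Z_w)=\sum_j\frac{\Gamma d_j}{2M_1}\,\mathbb E\tanh'(X_j),$$
where $|X_j-\Gamma Z_w|\le C\Gamma/M_1$. Hence $\mathbb E|X_j-\Gamma w\,\mathbb Ez^i|\le C\Gamma/\sqrt{M_1}$. Since $\tanh'$ is $1$-Lipschitz and $|d_j|\le C\bar t$, integrating over $w$ proves (8).

Choose $M_1\ge1/\rho$ so that the right side of (8) is at most $\bar t/4$. By (7), $\Gamma\,\mathbb Ez^i\ge8\bar t/\rho$. Also $\tanh x\ge\frac34\min(x,1)$ for $x\ge0$. It follows that
$$\min(4\bar t,\rho/2)\le\mathbb Et^i_{\rm new}\le C\bar t\qquad\text{for every }i.$$

Apply Lemma 1(b) with $n=2M_1$, and then Chebyshev's inequality. Except with probability $C_2/(N\bar t^{\,2})$, both $\bar t_{\rm new}$ and $\operatorname{avg}t^i_{\rm new}(y^i-\bar y)$ are within $\rho\bar t/8$ of their means. Here $C_2$ depends on $\rho$ and $M_1$, but not on $C_1$ or $\zeta$. For small $\zeta$ we then have
$$\bar t_{\rm new}\ge\min(2\bar t,\rho/4)\ge\bar t/4,\qquad e_{\rm new}\le C\zeta\bar t+\rho\bar t/8\le\rho\,\bar t_{\rm new}.$$
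So the new vector is active, and its average has the same sign.

Starting from an active vector, $\lceil\log_2N\rceil$ rounds therefore give $|\bar t|\ge\rho/4$. The failure probability is at most
$$\sum_{k=0}^{\lceil\log_2N\rceil}\frac{C_2}{\min(4^kC_1^2,\ N\rho^2/16)}\le\frac{2C_2}{C_1^2}+o(1).$$
Choose $C_1\ge1/\rho$ to make this less than $\delta'/4$. By (7) and Lemma 2, a final broadcast with a suitable $M=O(\log N)$ gives every agent the sign of $\bar t$, except with probability $1/N$.

*Starting the rounds.* Run Step 4 and take $u=C_3/\sqrt N$ in Lemma 3(c). For large $C_3$, $M$ and $N$, the smooth form of (3) gives
$$\Delta\ge\sigma u/2-C/\sqrt N\ge1/\sqrt N.$$
Now $\chi$ is a constant. By (5), we can choose $B$ large and then $c_1>0$ small so that $|\bar z|\ge c_1/\sqrt N$, except with probability $\delta'/4$.

Set $t^i=\operatorname{clip}_{[-\rho,\rho]}(C_1z^i/c_1)$. By Lemma 3(b), a suitable $M=O(\log N)$ ensures that no clipping occurs, except with probability $1/N$. By Lemma 3(a),
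$$\|\operatorname{avg}z^i(y^i-\bar y)\|\le\rho c_1/\sqrt N,$$
except with probability $C\zeta^2/(\rho c_1)^2$. This is below $\delta'/4$ for a small constant $\zeta$, which requires only $n_0=O(\log N)$.

Outside these events, $(t^i)$ is active and $\bar t$ has the sign of $\bar z$. The whole subroutine takes $O(\log N)$ episodes and fails with probability at most $3\delta'/4+2/N\le\delta'$. This proves the claim and part (b). $\blacksquare$

#### Proof of Theorem 3

*Stable classes.* Let $\Sigma$ be as in Definition 3, with gap at most $\varepsilon/2$. Fix a small $\varepsilon'>0$, and choose $\gamma>0$ such that $d(G,G')\le\gamma$ implies $\|\Sigma(G)-\Sigma(G')\|\le\varepsilon'$. By Lemma 1(d), there is a finite net of $\Pi$ such that two games within $\gamma/2$ on the net are within $\gamma$ everywhere.

All agents probe each point of the net $n$ times at intensity $1-\eta$. Take $\eta$ small and then $n$ large, both independent of $N$. By (P1) and (P3), for large $N$, each agent's estimates are all within $\gamma/4$ of the truth with probability at least $1-\varepsilon'\delta$.

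Agent $i$ picks a game $G^i\in\mathcal G$ within $\gamma/4$ of its estimates, or an arbitrary game of $\mathcal G$ if there is none. It outputs $\Sigma(G^i)$. By Markov's inequality, with probability at least $1-\delta$, at most $\varepsilon'N$ agents have inaccurate estimates. In that case $\|\bar\pi-\Sigma(G)\|\le(1+D)\varepsilon'$. For small $\varepsilon'$ and large $N$, Lemma 1(c,d) gives $\bar{\mathcal E}\le\varepsilon$.

*Unstable classes.* Choose $\varepsilon$ so small that no uniformly continuous map on $\mathcal G$ has gap at most $2\varepsilon$ everywhere. Consider a protocol of length $T$ that achieves $\mathbb P(\bar{\mathcal E}\le\varepsilon)\ge1-\delta$ throughout $\mathcal G$.

View its $T$ episodes as one episode of horizon $HT$, with the resets included in the transitions. This longer game is still $L$-Lipschitz, and each agent's rule is a policy in it. Apply Lemma 1(a), and let $\Sigma(G)$ be the expected average output of the ideal agents. Their outputs are independent, so
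$$\mathbb E\|\bar\pi-\Sigma(G)\|\le C^{T+1}/\sqrt N.\tag{9}$$

We show that $\Sigma$ is Lipschitz. In episode $t$ the ideal agents face $G(\nu_t)$, where $\nu_t\in\Pi$ is their expected average policy. Couple the ideal processes for $G$ and $G'$ maximally, episode by episode, using the same private randomness. Let $\alpha_t$ be the average probability that an agent's two histories differ after $t$ episodes. Then $\|\nu_t-\nu'_t\|\le D\alpha_{t-1}$, and therefore
$$\alpha_t\le\alpha_{t-1}+\|G(\nu_t)-G'(\nu'_t)\|\le(1+\ell)\alpha_{t-1}+d(G,G').$$
It follows that $\|\Sigma(G)-\Sigma(G')\|\le D\alpha_T\le C^{T+1}d(G,G')$.

Suppose that $T\le c\log N$ for a small constant $c$, and that $N$ is large. The right side of (9) is then at most $N^{-1/4}$. So in each game the events $\bar{\mathcal E}\le\varepsilon$ and $\|\bar\pi-\Sigma(G)\|\le N^{-1/8}$ occur together with positive probability. By Lemma 1(c,d), $\operatorname{gap}(\Sigma(G))\le2\varepsilon$ for every $G\in\mathcal G$. This contradicts the choice of $\varepsilon$. $\blacksquare$
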